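\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bth}{{\boldsymbol{\theta}}}
\newcommand{\hth}{{\widehat{\boldsymbol{\theta}}}}
\newcommand{\bet}{{\boldsymbol{\eta}}}
\newcommand{\het}{{\widehat{\boldsymbol{\eta}}}}
\newcommand{\bt}{{\boldsymbol{t}}}
\newcommand{\bb}{{\boldsymbol{b}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bpsi}{{\boldsymbol{\psi}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bJ}{{\boldsymbol{J}}}
\newcommand{\bK}{{\boldsymbol{K}}}
\newcommand{\bS}{{\boldsymbol{\Sigma}}}
\newcommand{\bD}{{\boldsymbol{\Delta}}}
\newcommand{\bz}{{\boldsymbol{0}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\law}{\overset{\mathcal{L}}{\longrightarrow}}

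\title{A Short Proof of the Chi-Squared Limit of the Robust Wald-type Test for Two Log-Normal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Log-normal models are a standard description of positive, right-skewed measurements, and the means of two such populations often have to be compared. For this purpose Basu, Mandal, Mart\'{\i}n and Pardo proposed a Wald-type statistic built on minimum density power divergence estimators, and obtained its chi-squared null limit. In this paper we give a short, self-contained proof of that theorem for every value of the tuning parameter. It involves no Hessian matrix, no condition on third derivatives and no compactness assumption. One integration by parts gives both the consistency of the global minimizer and its linear representation. The limit under contiguous alternatives and the influence function follow from the same representation.
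\end{abstract}

\section{Introduction}\label{sec1}

Medical costs, pollutant concentrations and amounts of rainfall are positive and have long right tails, and a log-normal law frequently fits them well. The mean of this law involves both of its parameters, so two means cannot be compared by looking only at the centres of the logarithms of the data. \cite{Zhou} treated the problem by a large sample test, \cite{KM} by generalized $p$-values and \cite{Gupta} by a score test. To limit the effect of outliers, \cite{BMMP} introduced a Wald-type test based on the minimum density power divergence (MDPD) estimator. Their main result is that the estimators are jointly asymptotically normal and that the statistic is asymptotically $\chi^2_1$ under the null hypothesis (Theorems 1 and 2 of their paper, in the arXiv numbering).

The difficulty of this result lies in the behaviour of the estimator, which minimizes a non-convex function over a half-plane. \cite{BMMP} expanded the estimating equation and evaluated the limit of its Hessian matrix, taking the existence and consistency of the minimizer for granted. The general theorem of \cite{BHHJ} uses dominated third derivatives and provides some consistent sequence of roots. \cite{Ghosh} based their two-sample Wald-type tests on that theorem. \cite{JS} treated the minimizer itself, but on a compact parameter space, and they deduced its normality from Theorem 5.23 of \cite{vdV}, which rests on a maximal inequality for empirical processes. More recently, \cite{Martin} gave a self-contained treatment of a related regression model, again for a suitably chosen sequence of roots.

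In this paper we replace these arguments by two short deterministic lemmas. The first shows that the sampling error in the objective function can be absorbed by multiplying the fitted density by a constant close to one. This gives existence and consistency over the whole half-plane. The second reads the estimating equation as an equality of moments and linearizes the density in it, so that the required matrix appears directly as a Gram matrix. The only probabilistic results used are the strong law of large numbers and the theorems of Glivenko--Cantelli, Lindeberg and Slutsky. Unlike the general theorems above, our argument is tailored to the log-normal model.

Several ingredients are borrowed. Linearizing an M-estimator by integration by parts against the Kolmogorov distance is the method of \cite{BS}; see also \cite{Clarke}. Bounding a divergence by comparing the objective function at the estimate and at the true value is the usual ``basic inequality'' \citep{vdG}. Constant multiples of the model density were used in the divergence, for another purpose, by \cite{KF}. The last step, from the estimators to the statistic, is the delta method, as in \cite{BMMP}.

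Throughout, $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ are independent random samples with $\log X_i\sim\mathcal N(\mu_1,\sigma_1^2)$ and $\log Y_j\sim\mathcal N(\mu_2,\sigma_2^2)$. With $\bet=(\mu_1,\sigma_1,\mu_2,\sigma_2)^T$, the difference of the population means is
\[
m(\bet)=\exp(\mu_1+\sigma_1^2/2)-\exp(\mu_2+\sigma_2^2/2),
\]
and the hypotheses are
\[
H_0:m(\bet)=0\quad\text{against}\quad H_1:m(\bet)\neq0 .
\]

Section \ref{sec2} contains the two lemmas and the limit law of the estimator. The proof of the main result is completed in Section \ref{sec3}. Section \ref{sec4}, on which the proof does not depend, draws some consequences for robustness, and Section \ref{sec5} concludes.

\section{The MDPD estimator: consistency and asymptotic distribution}\label{sec2}

Let $\bth=(\mu,\sigma)^T\in\Theta=\mathbb R\times(0,\infty)$ and $z=(\log x-\mu)/\sigma$. The log-normal distribution function $F_\bth$ has density and score
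\[
f_\bth(x)=\frac{e^{-z^2/2}}{\sqrt{2\pi}\,\sigma x},\qquad
\bu_\bth(x)=\frac1\sigma\begin{pmatrix}z\\ z^2-1\end{pmatrix}.
\]
For $\beta>0$, the density power divergence of \cite{BHHJ} is
\[
d_\beta(g,f)=\int\Big\{f^{1+\beta}-\Big(1+\frac1\beta\Big)f^\beta g+\frac1\beta g^{1+\beta}\Big\}dx ,
\]
and we keep this notation when $f$ does not integrate to one. For a distribution function $G$ on $(0,\infty)$, put
\[
H_G(\bth)=\int f_\bth^{1+\beta}dx-\Big(1+\frac1\beta\Big)\int f_\bth^\beta\,dG .
\]
The MDPD estimator $\hth_\beta$ minimizes $H_G$ over $\Theta$ when $G$ is the empirical distribution function of the sample. For $\beta=0$ it is the maximum likelihood estimator. Any measurable choice among minimizers is allowed, and a fixed point of $\Theta$ is used if there is none.

For $\beta\ge0$ we write $\bpsi_\bth=\bu_\bth f_\bth^\beta$ and
\[
\bxi_\beta=\int\bu_\bth f_\bth^{1+\beta}dx,\quad
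\bJ_\beta=\int\bu_\bth\bu_\bth^Tf_\bth^{1+\beta}dx,\quad
\bK_\beta=\bJ_{2\beta}-\bxi_\beta\bxi_\beta^T,\quad
\bS_\beta=\bJ_\beta^{-1}\bK_\beta\bJ_\beta^{-1},
\]
all of which are functions of $\bth$. Thus $\bxi_\beta$ and $\bK_\beta$ are the mean and the covariance matrix of $\bpsi_\bth$ under $F_\bth$. For $\bb\ne\bz$ the function $\bb^T\bu_\bth$ takes both signs, so $\bJ_\beta$, $\bK_\beta$ and $\bS_\beta$ are positive definite.

Completing a square shows that, in the variable $z$, the measure $f_\bth^{1+\beta}dx$ is $k$ times the law $\mathcal N(a,v)$, where
\[
v=\frac1{1+\beta},\qquad a=-\beta\sigma v,\qquad
k=\sqrt v\,(2\pi\sigma^2)^{-\beta/2}e^{-\beta\mu+\beta^2\sigma^2v/2}.
\]
The first four normal moments therefore give
\[
\bxi_\beta=\frac k\sigma\begin{pmatrix}a\\ a^2+v-1\end{pmatrix},\qquad
\bJ_\beta=\frac k{\sigma^2}
\begin{pmatrix}
a^2+v & a(a^2+3v-1)\\
a(a^2+3v-1) & (a^2+v-1)^2+4a^2v+2v^2
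\end{pmatrix}.
\]
On substituting $a$, $v$ and $k$, we recover the matrices $\bJ_\beta$ and $\bK_\beta$ displayed by \cite{BMMP}. They are smooth in $\bth$.

Let now $\beta>0$. In the variable $y=\log x$, each of $xf_\bth$, $f_\bth^\beta$, $\bpsi_\bth$ and their partial derivatives in $(\bth,y)$ is a polynomial times a Gaussian curve, with coefficients continuous in $\bth$. Each is therefore bounded by a multiple of $e^{-|y|}$ when $\bth$ stays in a compact set. This justifies the limits and derivatives taken under the integral sign below. Writing $\TV(h)=\int\|h'(x)\|\,dx$ for the total variation, which is the same in $x$ and in $y$, it also gives
\begin{equation}\label{lip}
\TV(\bpsi_\bt-\bpsi_\bth)\le C\|\bt-\bth\|
\end{equation}
on any closed disc contained in $\Theta$, with $C$ depending on the disc.

Our one tool is integration by parts. If $F$ and $G$ are distribution functions on $(0,\infty)$ and $h$ is smooth with $\TV(h)<\infty$, then
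\begin{equation}\label{ibp}
\Big\|\int h\,d(G-F)\Big\|=\Big\|\int(G-F)\,h'\,dx\Big\|\le\|G-F\|_\infty\TV(h).
\end{equation}

\begin{lemma}\label{lem1}
Let $\beta>0$ and $\bth^*\in\Theta$, and let $G_n$ be distribution functions on $(0,\infty)$ with
\[
D_n=\|G_n-F_{\bth^*}\|_\infty\to0,\qquad \sup_n\int x^{-\beta}dG_n<\infty .
\]
Then $H_n=H_{G_n}$ attains its minimum over $\Theta$ for all large $n$, and every sequence of minimizers tends to $\bth^*$.
\end{lemma}

\begin{proof}
It suffices to show that $\bt_n\to\bth^*$ whenever $H_n(\bt_n)\le H_n(\bth^*)$ for all $n$. Indeed, the sets $\{H_n\le H_n(\bth^*)\}$ then eventually lie in any given compact neighbourhood of $\bth^*$, and $H_n$ is continuous.

Put $g=f_{\bth^*}$, $f_n=f_{\bt_n}$ and $c=\beta^{-1}\int g^{1+\beta}dx$. By (\ref{ibp}), $H_n(\bth^*)\to-c<0$. Since $f_\bth(x)\le1/(\sigma x)$, we have $H_n(\bth)\ge-(1+1/\beta)\sigma^{-\beta}\int x^{-\beta}dG_n$, so the $\sigma$-coordinate of $\bt_n$ is bounded above.

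Next, $f_\bth^\beta=M_\bth\,e^{-\beta(z+\sigma)^2/2}$, where $M_\bth$ is the maximum of $f_\bth^\beta$. With $Z$ standard normal, Jensen's inequality gives
\begin{equation}\label{peak}
\TV(f_\bth^\beta)=2M_\bth,\qquad
\int f_\bth^{1+\beta}dx=M_\bth\,E\big[e^{-\beta(Z+\sigma)^2/2}\big]\ge M_\bth\,e^{-\beta(1+\sigma^2)/2}.
\end{equation}
Hence $(1+1/\beta)\TV(f_n^\beta)\le C\int f_n^{1+\beta}dx$ for a constant $C$. With $\lambda_n=1-CD_n\to1$, inequality (\ref{ibp}) yields
\[
\lambda_n\int f_n^{1+\beta}dx-\Big(1+\frac1\beta\Big)\int f_n^\beta g\,dx\le H_n(\bt_n)\le H_n(\bth^*).
\]
For large $n$ we multiply by $\lambda_n^\beta$ and add $c$. This turns the left side into a divergence:
\[
d_\beta(g,\lambda_nf_n)\le\lambda_n^\beta H_n(\bth^*)+c\longrightarrow0 .
\]

The integrand of this divergence is $g^{1+\beta}\phi(\lambda_nf_n/g)$, where $\phi(1)=0$ and $\phi'(r)=(1+\beta)r^{\beta-1}(r-1)$. So $\phi$ is nonnegative, and it is small only near $r=1$. Every subsequence therefore has a further subsequence along which $f_n\to g$ almost everywhere. Now $\log(xf_\bth)$ is a quadratic in $\log x$ whose two leading coefficients are $-1/(2\sigma^2)$ and $\mu/\sigma^2$, and convergence of quadratics at three points implies convergence of their coefficients. Thus $\bt_n\to\bth^*$.
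\end{proof}

The gradient of $H_G$ is $(1+\beta)\int\bpsi_\bth\,d(F_\bth-G)$, so every minimizer solves the estimating equation
\begin{equation}\label{ee}
\int\bpsi_\bth\,dF_\bth=\int\bpsi_\bth\,dG .
\end{equation}

\begin{lemma}\label{lem2}
Let $\beta>0$, $\bth_n\to\bth^*\in\Theta$ and $\|G_n-F_{\bth_n}\|_\infty\to0$. If $\bt_n$ solves (\ref{ee}) for $G=G_n$ and $\bt_n\to\bth^*$, then
\[
\bt_n-\bth_n=\big(\bJ_\beta^{-1}(\bth^*)+o(1)\big)\int\bpsi_{\bth_n}\,d(G_n-F_{\bth_n}).
\]
\end{lemma}

\begin{proof}
Let $\bD_n=\bt_n-\bth_n$. Subtracting $\int\bpsi_{\bt_n}dF_{\bth_n}$ from both sides of (\ref{ee}) gives
\[
\int\bpsi_{\bt_n}(f_{\bt_n}-f_{\bth_n})\,dx=\int\bpsi_{\bt_n}\,d(G_n-F_{\bth_n}).
\]
On the left, $f_{\bt_n}-f_{\bth_n}$ is the average of $f_\bth\bu_\bth^T\bD_n$ over $\bth$ in the segment from $\bth_n$ to $\bt_n$. By dominated convergence, the left side is $(\bJ_\beta(\bth^*)+o(1))\bD_n$. On the right, replacing $\bpsi_{\bt_n}$ by $\bpsi_{\bth_n}$ causes an error $o(\|\bD_n\|)$, by (\ref{lip}) and (\ref{ibp}). We absorb this error into the term $o(1)\bD_n$ on the left and invert the matrix.
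\end{proof}

We now apply the lemmas to a sample. The true parameter is allowed to vary with the sample size, which will take care of contiguous alternatives.

\begin{proposition}\label{prop}
Let $\beta\ge0$, and let $\hth_\beta$ be computed from a random sample of size $n\to\infty$ from $F_{\bth_n}$, where $\bth_n=(\mu_n,\sigma_n)^T\to\bth^*\in\Theta$. Then a minimizer exists with probability tending to one, and
\[
\sqrt n\,(\hth_\beta-\bth_n)\law\mathcal N\big(\bz,\bS_\beta(\bth^*)\big).
\]
\end{proposition}

\begin{proof}
We may take the observations to be $X_i=\exp(\mu_n+\sigma_nZ_i)$, for a single sequence $Z_1,Z_2,\dots$ of independent standard normal variables. Let $G_n$ be their empirical distribution function.

Suppose that $\beta>0$. The distance $\|G_n-F_{\bth_n}\|_\infty$ equals the corresponding distance for $Z_1,\dots,Z_n$, so it tends to zero almost surely by the Glivenko--Cantelli theorem. Also, $\|F_{\bth_n}-F_{\bth^*}\|_\infty\le\int|f_{\bth_n}-f_{\bth^*}|\,dx\to0$. Since $X_i^{-\beta}\le Ce^{C|Z_i|}$ for a constant $C$, the strong law shows that $\int x^{-\beta}dG_n$ is almost surely bounded. Both lemmas therefore apply almost surely, and
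\[
\sqrt n\,(\hth_\beta-\bth_n)=\big(\bJ_\beta^{-1}(\bth^*)+o(1)\big)\,\frac1{\sqrt n}\sum_{i=1}^n\big\{\bpsi_{\bth_n}(X_i)-\bxi_\beta(\bth_n)\big\}.
\]
The summands are independent, centred and uniformly bounded, with covariance matrix $\bK_\beta(\bth_n)\to\bK_\beta(\bth^*)$. Lindeberg's central limit theorem and Slutsky's theorem give the result.

For $\beta=0$ and $n\ge2$ we have $\hth_0-\bth_n=\sigma_n(\overline Z,S-1)^T$, where $S^2=\overline{Z^2}-(\overline Z)^2$ and bars denote sample means. Since $S-1=(S^2-1)/(S+1)$ and $S\to1$, the central limit theorem gives a centred normal limit with covariance matrix $\sigma^{*2}\operatorname{diag}(1,\tfrac12)=\bS_0(\bth^*)$.
\end{proof}

Lemma \ref{lem2} does not use minimality. By passing to almost surely convergent subsequences, the limit in Proposition \ref{prop}, and hence the theorems below, also hold for any consistent sequence of roots of (\ref{ee}).

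\section{Limit distributions of the Wald-type test statistics}\label{sec3}

Let $\het_\beta\in\Theta\times\Theta$ consist of the MDPD estimators from the two samples. We put $N=n_1n_2/(n_1+n_2)$, and we take limits as $n_1,n_2\to\infty$ with
\[
\frac{n_1}{n_1+n_2}\to w\in(0,1).
\]

\begin{theorem}\label{th1}
Let $\beta\ge0$, and let the true parameter $\bet_{n_1,n_2}$ tend to $\bet_0\in\Theta\times\Theta$; in particular it may be constant. Then
\[
\sqrt N\,(\het_\beta-\bet_{n_1,n_2})\law\mathcal N\big(\bz,\bS_{w,\beta}(\bet_0)\big),
\]
where
\[
\bS_{w,\beta}(\bet)=
\begin{pmatrix}
(1-w)\,\bS_\beta(\mu_1,\sigma_1)&\bz\\
\bz&w\,\bS_\beta(\mu_2,\sigma_2)
\end{pmatrix}.
\]
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop} to each of the two independent samples, and note that $N/n_1\to1-w$ and $N/n_2\to w$.
\end{proof}

\begin{definition}[\citealp{BMMP}]
The Wald-type statistic for $H_0$ is
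\[
W_{n_1,n_2}^\beta=N\,\frac{m^2(\het_\beta)}{\sigma^2_{\beta,m}(\het_\beta)},\qquad
\sigma^2_{\beta,m}(\bet)=\nabla m(\bet)^T\,\bS_{w,\beta}(\bet)\,\nabla m(\bet).
\]
\end{definition}

The function $\sigma^2_{\beta,m}$ is smooth. It is positive because $\bS_{w,\beta}$ is positive definite and $\partial m/\partial\mu_1>0$.

\begin{theorem}\label{th2}
Let $\beta\ge0$. Under $H_0$,
\[
W_{n_1,n_2}^\beta\law\chi_1^2 .
\]
More generally, if in the setting of Theorem \ref{th1} we have $\sqrt N\,m(\bet_{n_1,n_2})\to\delta\in\mathbb R$, then the limit is the non-central law $\chi_1^2\big(\delta^2/\sigma^2_{\beta,m}(\bet_0)\big)$.
\end{theorem}

\begin{proof}
By Theorem \ref{th1}, $\het_\beta\to\bet_0$ in probability, and by the mean value theorem
\[
\sqrt N\,m(\het_\beta)=\sqrt N\,m(\bet_{n_1,n_2})+\big(\nabla m(\bet_0)+o_p(1)\big)^T\sqrt N\,(\het_\beta-\bet_{n_1,n_2})
\law\mathcal N\big(\delta,\sigma^2_{\beta,m}(\bet_0)\big).
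\]
Divide by $\sigma_{\beta,m}(\het_\beta)$, which tends in probability to $\sigma_{\beta,m}(\bet_0)>0$, and square.
\end{proof}

The second statement contains Theorem 4 of \cite{BMMP}. In particular, for the alternatives $\bet_0+N^{-1/2}\boldsymbol d$ with $m(\bet_0)=0$ it applies with $\delta=\nabla m(\bet_0)^T\boldsymbol d$.

\begin{remark}
Let $\bet^*$ be a fixed alternative and $V=m^2/\sigma^2_{\beta,m}$. Theorem \ref{th1} and the delta method give
\[
\sqrt N\,\big(W^\beta_{n_1,n_2}/N-V(\bet^*)\big)\law
\mathcal N\big(0,\nabla V(\bet^*)^T\bS_{w,\beta}(\bet^*)\nabla V(\bet^*)\big).
\]
As $V(\bet^*)>0$, the power tends to one. Theorem 3 of \cite{BMMP} differentiates only the numerator of $V$, which leads to the variance $4V(\bet^*)$, and it should be corrected as above. To see that the two variances differ, take $\beta=0$ and $w=1/2$, and let $\mu_2\to-\infty$ with the other parameters fixed. Then $V$ and its gradient converge to $2/(\sigma_1^2+\sigma_1^4/2)$ and its gradient. At $\sigma_1=1$ the variance above tends to $256/81$, whereas $4V$ tends to $16/3$.
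\end{remark}

\section{Robustness: consequences of the two lemmas}\label{sec4}

Let $\beta>0$ and $G_{\varepsilon,x}=(1-\varepsilon)F_{\bth^*}+\varepsilon\delta_x$, where $\delta_x$ is the point mass at $x>0$. For fixed $x$ and $\varepsilon\to0$, both lemmas apply with $\bth_n=\bth^*$. The minimizers of $H_{G_{\varepsilon,x}}$ are thus $\bth^*+\varepsilon\,\mathcal{IF}(x)+o(\varepsilon)$, where
\[
\mathcal{IF}(x)=\bJ_\beta^{-1}(\bth^*)\big(\bpsi_{\bth^*}(x)-\bxi_\beta(\bth^*)\big).
\]
This is the influence function of \cite{BHHJ}. It is bounded in $x$, which is the fact behind the robustness results of \cite{BMMP}.

The expansion is not uniform in $x$, however, and the moment condition in Lemma \ref{lem1} cannot be dropped. Given $\varepsilon\in(0,1)$, fix $\sigma$ so large that $E[e^{-\beta(Z+\sigma)^2/2}]\le\varepsilon$, and choose $\mu$ so that the mode of $f_\bth$ is at $x$. Then $M_\bth$ is proportional to $x^{-\beta}$, and (\ref{peak}) gives
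\[
H_{G_{\varepsilon,x}}(\bth)\le\varepsilon M_\bth-\Big(1+\frac1\beta\Big)\varepsilon M_\bth\longrightarrow-\infty\qquad\text{as }x\to0 .
\]
On a compact subset of $\Theta$ the objective function is bounded below uniformly in $x$. So for small $x$ that subset contains no global minimizer, although $\|G_{\varepsilon,x}-F_{\bth^*}\|_\infty\le\varepsilon$. This explains why an expansion around $\bth^*$ cannot by itself settle the behaviour of the MDPD estimator.

\section{Conclusion}\label{sec5}

We have proved the limit theorem for the Wald-type test of two log-normal means, for all $\beta\ge0$ and for the estimator defined by global minimization. Inequality (\ref{ibp}) applied to $f_\bth^\beta$ gives existence and consistency, and applied to $\bpsi_\bth$ it gives the linear representation. Since both steps are deterministic, the null distribution, the power under contiguous alternatives and the influence function need no separate expansions.

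\begin{thebibliography}{99}

\bibitem[Basu et~al.(1998)]{BHHJ}
Basu A, Harris IR, Hjort NL, Jones MC (1998) Robust and efficient estimation by minimising a density power divergence. Biometrika 85(3):549--559

\bibitem[Basu et~al.(2019)]{BMMP}
Basu A, Mandal A, Mart\'{\i}n N, Pardo L (2019) A robust Wald-type test for testing the equality of two means from log-normal samples. Methodol Comput Appl Probab 21(1):85--107. arXiv:1804.10950

\bibitem[Boos and Serfling(1980)]{BS}
Boos DD, Serfling RJ (1980) A note on differentials and the CLT and LIL for statistical functions, with application to M-estimates. Ann Statist 8(3):618--624

\bibitem[Clarke(1983)]{Clarke}
Clarke BR (1983) Uniqueness and Fr\'echet differentiability of functional solutions to maximum likelihood type equations. Ann Statist 11(4):1196--1205

\bibitem[Ghosh et~al.(2018)]{Ghosh}
Ghosh A, Mart\'{\i}n N, Basu A, Pardo L (2018) A new class of robust two-sample Wald-type tests. Int J Biostat 14(2). arXiv:1702.04552

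\bibitem[Gupta and Li(2006)]{Gupta}
Gupta RC, Li X (2006) Statistical inference for the common mean of two log-normal distributions and some applications in reliability. Comput Statist Data Anal 50(11):3141--3164

\bibitem[Ju\'arez and Schucany(2006)]{JS}
Ju\'arez SF, Schucany WR (2006) A note on the asymptotic distribution of the minimum density power divergence estimator. IMS Lecture Notes Monogr Ser 49:334--339. arXiv:math/0611193

\bibitem[Kanamori and Fujisawa(2015)]{KF}
Kanamori T, Fujisawa H (2015) Robust estimation under heavy contamination using unnormalized models. Biometrika 102(3):559--572

\bibitem[Krishnamoorthy and Mathew(2003)]{KM}
Krishnamoorthy K, Mathew T (2003) Inferences on the means of lognormal distributions using generalized $p$-values and generalized confidence intervals. J Statist Plann Inference 115(1):103--121

\bibitem[Mart\'{\i}n(2026)]{Martin}
Mart\'{\i}n N (2026) The response scale as a tuning parameter in robust Rayleigh regression. arXiv:2611.35195

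\bibitem[van~de Geer(2000)]{vdG}
van de Geer SA (2000) Empirical Processes in M-Estimation. Cambridge University Press

\bibitem[van~der Vaart(1998)]{vdV}
van der Vaart AW (1998) Asymptotic Statistics. Cambridge University Press

\bibitem[Zhou et~al.(1997)]{Zhou}
Zhou XH, Gao S, Hui SL (1997) Methods for comparing the means of two independent log-normal samples. Biometrics 53(3):1129--1135

\end{thebibliography}

\end{document}
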